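# Linear statistics for the 2D and 3D Coulomb gas at any coupling: the boundary law for the third cumulant in generic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Coulomb charges in dimension $d$, at inverse temperature $\beta$, in a smooth potential $U$ whose droplet is connected and regular. The cumulants of order $q\ge3$ of a smooth linear statistic $\mathcal L_N=\sum_i f(x_i)$ are predicted to scale as $\beta^{1-q}N^{2-q}$, with amplitudes carried by the boundary of the droplet. Existing proofs concern the determinantal case $d=\beta=2$. We prove the prediction for the third cumulant in $d=2$ and $d=3$, at every fixed coupling and without rotational symmetry, for generic potentials. Here "generic" means $U+sf$, for all small $s$ outside an $N$-dependent set whose measure tends to zero. For the same potentials we obtain an Edgeworth expansion in total variation. It gives the exact speed of the central limit theorem whenever the boundary amplitude is nonzero. For radial statistics in a layer of $\xi$ interparticle distances, we prove a generic form of the matching conjectured by Le Doussal and Schehr: in $d=2$ it holds for the variance if $\xi\gg\log^{3/2}N$, and for the third cumulant if $\xi\gg N^{1/6}\log^3N$. Finally, in $d=2$ and for an infinite-dimensional class of "conformal" test functions, we prove the prediction for $q=3,4,5$ at every $\beta$, with no exceptional set.

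## 1. Introduction

Smooth linear statistics of the two-dimensional Coulomb gas have Gaussian fluctuations of order one. This was proved first at $\beta=2$ [5, 6], and then at every $\beta$ [7, 8]. In higher dimension, a central limit theorem was obtained in [9] under an assumption of no phase transition.

The corrections to the Gaussian law are expected to come from the edge. De Bruyne, Le Doussal, Majumdar and Schehr [2] computed the higher cumulants in the rotationally invariant case, for general $\beta$ and $d$. They found an amplitude that involves the test function only at the boundary of the droplet. Le Doussal and Schehr [1] traced this, for $d=\beta=2$, to a microscopic boundary layer. In their Remark 7 they conjectured that, for all $\beta$ and $d$, the macroscopic formulas remain valid for layers that are wide compared with the interparticle distance. Recently Bourgade, Le Doussal and Schehr [3] derived the third and fourth cumulants for general droplets, extending formulas of Wiegmann and Zabrodin [4]. They proved them for $d=\beta=2$ and analytic data, and left general $\beta$ and $d$ open.

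For general $\beta$, these formulas are obtained by differentiating the leading term of the free energy in a tilted potential $U+sf$. This exchange of limits can fail. A bounded periodic function of $Ns$ is invisible in a free energy of order $N^2$, yet it changes the cumulants by $O(1)$. Such terms do occur for disconnected droplets [10]. Moreover, in $d=2$ the third cumulant is a $1/N$ effect, which the central limit theorem does not resolve. Nor is decay of correlations available in general: a fluid phase exists at high temperature [11], but crystallization is expected at low temperature.

In this paper we show that the boundary law for the third cumulant can be proved for generic potentials without knowing the phase of the gas. We write the error in the free energy as the generating function of a stress variable, which we control up to the edge. A convexity argument then shows that, for most tilts, the stress has fluctuations of square-root size. This suffices in both physical dimensions.

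## 2. Model, observables and main results

### 2.1 Model

Let $g(x)=-\log|x|$ for $d=2$, and $g(x)=|x|^{2-d}/(d-2)$ for $d\ge3$. Then $-\Delta g=\Omega_d\delta_0$, where $\Omega_d$ is the area of the unit sphere. We write $\langle\cdots\rangle_U$ for averages with respect to
$$\frac{1}{Z_{N,U}}e^{-\beta H}dx_1\cdots dx_N,\qquad H=\sum_{i<j}g(x_i-x_j)+N\sum_iU(x_i).$$
The interparticle distance and the coupling constant are
$$a=N^{-1/d},\qquad \Gamma=\beta a^{2-d}=\beta Na^2 .$$
In $d=2$ one has $\Gamma=\beta$. Throughout, $N$ is large and $\Gamma_0\le\Gamma\le N$, with $\Gamma_0>0$ arbitrary and fixed.

The equilibrium measure $\mu$ is the probability measure that achieves
$$E(U)=\min_\mu\Big[\frac12\iint g(x-y)\,d\mu\,d\mu+\int U\,d\mu\Big].$$
Its support $\Sigma$ is the droplet. It is characterized by the existence of a constant $c_U$ such that $\zeta=g*\mu+U-c_U$ is nonnegative and vanishes on $\Sigma$. We call $U$ **regular** if:

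- $U$ is smooth and $U(x)/\log|x|\to\infty$ at infinity;
- $\Sigma$ is the closure of a connected open set with smooth boundary;
- $\Delta U>0$ on $\Sigma$, and $\zeta>0$ outside $\Sigma$.

Then $\mu$ has density $\rho=\Delta U/\Omega_d$ on $\Sigma$. The potential $U=|x|^2/2$ is regular.

### 2.2 Linear statistics

For $f\in C_c^\infty(\mathbb R^d)$ let $\mathcal L_N=\mathcal L_N[f]=\sum_if(x_i)$, and let $\langle\mathcal L_N^q\rangle_c$ be its $q$-th cumulant. Define
$$\mathcal C_q(f_1,\dots,f_q)=(-1)^{q-1}\partial_{s_1}\cdots\partial_{s_q}E\Big(U+\sum_ks_kf_k\Big)\Big|_{s=0}.$$
We write $\mathcal C_q(U;f)$ when all the entries equal $f$. The prediction of [2, 3] is
$$\langle\mathcal L_N^q\rangle_c\simeq\beta^{1-q}N^{2-q}\,\mathcal C_q(U;f).\tag{1}$$

Let $f^\Sigma$ be the continuous function that equals $f$ on $\Sigma$, is harmonic outside, and is a constant plus $O(|x|^{1-d})$ at infinity. With $n$ the outward normal, let $J_f=\partial_nf-\partial_n^{\rm ext}f^\Sigma$ on $\partial\Sigma$. Then (see [3] and Appendix A)
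$$\mathcal C_2(U;f)=\frac1{\Omega_d}\int_{\mathbb R^d}|\nabla f^\Sigma|^2,\qquad \mathcal C_3(U;f)=\frac1{\Omega_d}\int_{\partial\Sigma}\frac{J_f^3}{\Delta U}\,dS.\tag{2}$$

### 2.3 Main results

Constants may depend on $d$, $\Gamma_0$, $q$ and the fixed data. They never depend on $N$, or on the parameters $\lambda,s,t,\xi$ below.

**Theorem 1 (smooth statistics).** *Let $d\ge2$, let $U$ be regular, let $f\in C_c^\infty$, and put $U_s=U+sf$. There is $s_0>0$ with the following property. For all large $N$ and all $\lambda\ge1$ there is a set $\mathcal X_N\subset[-s_0,s_0]$, of measure at most $1/\lambda$, such that for $s\in[-s_0,s_0]\setminus\mathcal X_N$ and every $q\ge2$ the gas in the potential $U_s$ satisfies*
$$\Big|\langle\mathcal L_N^q\rangle_c-\beta^{1-q}N^{2-q}\,\mathcal C_q(U_s;f)\Big|\le C_q\Big(\frac{\lambda\log^3N}{\beta N^{2/d}}\Big)^{q/2}.\tag{3}$$
*In particular, let $d\in\{2,3\}$, fix any $\Gamma>0$, and take $\lambda=\log^3N$. Then for $s\notin\mathcal X_N$,*
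$$\beta^2N\,\langle\mathcal L_N^3\rangle_c=\frac1{\Omega_d}\int_{\partial\Sigma_s}\frac{J_f^3}{\Delta U_s}\,dS+O\big(N^{\frac12-\frac2d}\log^9N\big),\tag{4}$$
*where $J_f$ refers to the droplet $\Sigma_s$ of $U_s$. For almost every fixed $s\in[-s_0,s_0]$, (4) holds along a set of integers $N$ of density one.*

The error in (4) is $N^{-1/2+o(1)}$ in $d=2$ and $N^{-1/6+o(1)}$ in $d=3$. In $d=2$ one may also take $\lambda=N^{1/3-\eta}$, with any small $\eta>0$. The boundary law then holds, with error $o(1)$, outside a set of tilts of measure $N^{-1/3+\eta}$.

Next we consider the layer statistics of [1]. Let $U$ be regular and radial, with a ball of radius $R$ as droplet. Fix $0<\hat r\le R$ and a smooth function $\phi$ such that $\phi'$ has compact support. Put
$$f(x)=\phi\Big(\frac{|x|-\hat r}{\ell}\Big),\qquad \ell=\xi a,\qquad U_t=U+t\ell^2f.\tag{5}$$
The parameter $t$ is proportional to the variable $\hat\mu$ of [1]. Let $R_t$ be the radius of the droplet of $U_t$, and let $y_t=(R_t-\hat r)/\ell$.

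**Theorem 2 (thin layers).** *Let $d\ge2$. There are $t_0,\ell_0>0$ such that the following holds when $\xi\ge\log N$ and $\ell\le\ell_0$. For every $|t|\le t_0$,*
$$\log\big\langle e^{-\beta Nt\ell^2\mathcal L_N}\big\rangle_U=-\beta N^2\Big[E(U_t)-E(U)+O\big(\ell^3\xi^{-2}\log^3N\big)\Big].\tag{6}$$
*For every $\lambda\ge1$, and for $|t|\le t_0$ outside a set of measure at most $1/\lambda$, the gas in the potential $U_t$ satisfies*
$$\langle\mathcal L_N^2\rangle_c=\frac1{\beta\ell}\Big[\int_{-\infty}^{y_t}(\hat r+\ell y)^{d-1}\phi'(y)^2dy+O\Big(\frac{\lambda\log^3N}{\xi^2}\Big)\Big],\tag{7}$$
$$\langle\mathcal L_N^3\rangle_c=\frac1{\beta^2N\ell^3}\Big[\frac{R_t^{d-1}\phi'(y_t)^3}{\Delta U_t(R_t)}+O\Big(\Gamma^{1/2}N^{\frac{d-1}{2d}}\Big(\frac{\lambda\log^3N}{\xi}\Big)^{3/2}\Big)\Big].\tag{8}$$

For $d=\beta=2$, $t=0$ and $\ell\to0$, the leading terms are those found in [1]. For most tilts, the variance therefore matches as soon as $\xi\gg\log^{3/2}N$, in the bulk and at the edge. At fixed $\Gamma$, the third cumulant matches when $\xi\gg N^{1/6}\log^3N$ in $d=2$, and when $\xi\gg N^{2/9}\log^3N$ in $d=3$.

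In the plane, we can remove the exceptional set for a large class of statistics. Identify $\mathbb R^2$ with $\mathbb C$. We call $f\in C_c^\infty$ **conformal** if there is a vector field $v$, holomorphic near $\Sigma$, such that near $\Sigma$
$$f(x)=v(x)\cdot\nabla U(x)-\mathrm{Re}\int\frac{v(x)-v(y)}{x-y}\,d\mu(y).\tag{9}$$

**Theorem 3 (every regular potential).** *Let $d=2$, fix $\beta>0$, and let $U$ be regular. Let $q\in\{3,4,5\}$, and let $f_1,\dots,f_q\in C_c^\infty$, of which at least $2q-5$ are conformal. Then the joint cumulant satisfies*
$$\lim_{N\to\infty}N^{q-2}\big\langle\mathcal L_N[f_1]\cdots\mathcal L_N[f_q]\big\rangle_c=\beta^{1-q}\,\mathcal C_q(f_1,\dots,f_q).$$

For $U=|z|^2/2$, the choice $v=zp(z)$ shows that $f=(|z|^2-1)\,\mathrm{Re}\,p(z)$, cut off away from the disk, is conformal for every polynomial $p$. For instance, $p=z+z^2$ gives $\langle\mathcal L_N^3\rangle_c\simeq3/(\beta^2N)$ at every $\beta$.

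Our last result shows that the boundary term governs the whole deviation from the Gaussian law. Let $\gamma$ be the standard Gaussian measure.

**Theorem 4 (full distribution).** *In the setting of Theorem 1, let $d\in\{2,3\}$, fix $\Gamma$, and take $\lambda=\log^3N$. Assume that $f$ is not constant on $\Sigma$. For small $s\notin\mathcal X_N$, let $P_N$ be the law of $\mathcal L_N$ in the potential $U_s$, normalized to mean $0$ and variance $1$. Put*
$$\varsigma_N=\frac{\mathcal C_3(U_s;f)}{\sqrt\beta\,N\,\mathcal C_2(U_s;f)^{3/2}}.$$
*Then, in total variation norm,*
$$P_N(dx)=\Big[1+\frac{\varsigma_N}6(x^3-3x)\Big]\gamma(dx)+O\big(N^{-3/d}\log^9N\big).\tag{10}$$
*Consequently*
$$\sup_{I\ {\rm Borel}}|P_N(I)-\gamma(I)|=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,|\varsigma_N|+O\big(N^{-3/d}\log^9N\big).$$

When $\mathcal C_3\ne0$, the exact speed of convergence is thus $N^{-1}$ in $d=2$ and $N^{-5/6}$ in $d=3$.

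**Remark 1.** These results do not prove (1), or the conjecture of [1], in full. The exceptional sets may contain $0$. For general $f$ and $q\ge4$, (3) gives only an upper bound. We do not treat fixed $\xi$. In $d=3$, fixed $\beta$ means $\Gamma\asymp N^{1/3}$, and there (3) determines the variance but not the third cumulant.

### 2.4 Outline

Section 3 gives an exact formula for the error in the generating function. It uses the transport method of [7, 9], together with an elementary version, valid up to the edge, of the commutator estimates of [9, 12]. Section 4 proves Theorems 1–3. The use of convexity to obtain concentration for most values of a parameter is borrowed from spin glass theory [13], and the Ward identities are those of [4, 6]. Section 5 proves Theorem 4 by iterating Stein's equation, an idea that goes back to [14]. See [15] for total variation rates on the real line. Two lemmas are proved in the appendices.

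## 3. Exact formula for the cumulant generating function

### 3.1 Transport of the droplet

We treat Theorems 1 and 2 together. Write $U_t=U+t\ell^2f$, with $a\log N\le\ell\le1$, where $\ell=1$ in the macroscopic case. We need the following three properties, uniformly in $\ell$ and for $|t|\le2t_0$.

**(A)** The potentials $U_t$ are locally bounded in $C^2$. The droplets lie in a fixed ball, outside which $\zeta_t\ge\log|x|$.

**(B)** There is a compact set $\Lambda$, contained in a fixed ball, whose $\ell$-neighborhood has volume at most $C\ell$. For each $t$ there are uniformly bi-Lipschitz diffeomorphisms $T_\tau$, $|\tau|\le c$, that push $\mu_t$ to $\mu_{t+\tau}$. They equal the identity outside $\Lambda$ and at $\tau=0$, and
$$|\partial_\tau^k\partial_x^\alpha(T_\tau x-x)|\le C_{k,\alpha}\,\ell^{1-|\alpha|}.$$

**(C)** For $k\ge1$, $|\partial_\tau^k[\zeta_{t+\tau}(T_\tau x)]|\le C_k\zeta_t(x)$. The left side vanishes unless $x\in\Lambda$ or $\zeta_t(x)\ge c\ell^2$.

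**Lemma 1.** *Let $U$ be regular and let $U_s=U+\sum_ks_kf_k$, with finitely many $f_k\in C_c^\infty$. For small $s$, the potential $U_s$ is regular and $E(U_s)$ is smooth in $s$. The formulas (2) hold. For a single test function, (A)–(C) hold with $\ell=1$.*

The proof is in Appendix A. Layers are treated in Section 4.2.

Define the remainder
$$\mathcal R(t)=\log Z_{N,U_t}+\beta N^2E(U_t).$$
Differentiating $q$ times shows that, in the potential $U_t$,
$$\langle\mathcal L_N^q\rangle_c=\beta^{1-q}N^{2-q}\,\mathcal C_q(U_t;f)+(-\beta N\ell^2)^{-q}\,\mathcal R^{(q)}(t).\tag{11}$$

Fix $t$, put $\nu=\sum_i\delta_{x_i}-N\mu_t$, and write $\nu(\psi)=\int\psi\,d\nu$. Expanding the double integral gives the usual splitting
$$H=N^2E(U_t)+N\sum_i\zeta_t(x_i)+\frac12\iint_{x\ne y}g(x-y)\,d\nu\,d\nu .$$
Use this splitting at $t+\tau$, and change variables $x_i\to T_\tau x_i$ in $Z_{N,U_{t+\tau}}$. We obtain
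$$e^{\mathcal R(t+\tau)-\mathcal R(t)}=\big\langle e^{G(\tau)}\big\rangle_{U_t},\tag{12}$$
where
$$\begin{aligned}G(\tau)=&-\frac\beta2\iint_{x\ne y}\big[g(T_\tau x-T_\tau y)-g(x-y)\big]d\nu\,d\nu\\&-\beta N\sum_i\big[\zeta_{t+\tau}(T_\tau x_i)-\zeta_t(x_i)\big]+\sum_i\log\det\nabla T_\tau(x_i).\end{aligned}$$
We write $G_k=G^{(k)}(0)$. The variable $G_1$ is the stress mentioned in the introduction.

### 3.2 Size of the stress

The next lemma, proved in Appendix B, controls the potential $h=g*\nu$ everywhere, including at the edge.

**Lemma 2.** *Under (A) there is a random variable $M\ge\log N$, with $\mathrm{Prob}(M>\log N+y)\le CN^2e^{-cy}$ for $y\ge0$, such that:*

1. *$\zeta_t(x_i)\le Ma^2$ for all $i$.*
2. *Each ball of radius $a$ contains at most $CM$ particles, and for all $i$,*
$$\sum_{j:\,0<|x_j-x_i|\le2a}|x_j-x_i|^{2-d}\le CMa^{2-d}.$$
3. *The mean of $|h|$ over each ball of radius $a$ is at most $CMa^{2-d}$.*

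Let $\mathcal G$ be the event $\{M\le\log^{3/2}N\}$. The probability of its complement decays faster than any power of $N$. Put
$$B=\Gamma N\ell\log^3N .$$

**Lemma 3.** *Assume (A)–(C) and let $k\ge1$. Then $|G^{(k)}(\tau)|\le C_kB$ on $\mathcal G$, and $|G^{(k)}(\tau)|\le C_kN^3M$ always. In particular $\|G_k\|_{L^p}\le C_{k,p}B$ for every $p<\infty$.*

*Proof.* Let $K(x,y)=\partial_\tau^kg(T_\tau x-T_\tau y)$ and $r=|x-y|$. We first show that
$$\Big|\iint_{x\ne y}K\,d\nu\,d\nu\Big|\le CM^2N\ell\,a^{2-d}.\tag{13}$$

Every $\tau$-derivative of $T_\tau x-T_\tau y$ is $O(r)$. By (B) and the chain rule,
$$|K|\le Cr^{2-d},\qquad|\Delta_x\Delta_yK|\le C\big(r^{-d-2}+\ell^{-2}r^{-d}\big).$$
For $r\le2a$, the derivatives of $K$ of order $j$ are $O(r^{2-d-j})$.

The kernel $K$ vanishes unless one of $x,y$ lies in $\Lambda$. If $x\notin\Lambda$, then $T_\tau$ is the identity near $x$, so $K$ is harmonic in $x$. Hence $\Delta_x\Delta_yK$ vanishes off the diagonal unless both points lie in $\Lambda$.

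Using a smooth cutoff in $r/a$, write $K=K^<+K^>$, with $K^<$ supported in $r\le2a$ and $K^>$ in $r\ge a$. At most $CMN\ell$ particles lie within distance $2a$ of $\Lambda$. Part 2 of Lemma 2, together with $N\int_{r\le2a}r^{2-d}d\mu_t(y)\le Ca^{2-d}$, therefore gives (13) for $K^<$.

If $\psi$ is smooth and bounded and $\Delta\psi$ has compact support, then $\psi+\Omega_d^{-1}g*\Delta\psi$ is constant by Liouville's theorem. Since $\nu$ has zero mass,
$$\nu(\psi)=-\Omega_d^{-1}\int h\,\Delta\psi .\tag{14}$$
Apply (14) to $K^>$ in each variable, and use part 3 of Lemma 2 on cubes of side $a$. This gives
$$\Big|\iint K^>d\nu\,d\nu\Big|=\Omega_d^{-2}\Big|\iint h(x)h(y)\,\Delta_x\Delta_yK^>\Big|\le CM^2a^{4-2d}\,\ell\,\big(a^{-2}+\ell^{-2}\log N\big).$$
Since $\ell\ge a\log N$, (13) follows. The first term of $G^{(k)}$ is thus $O(\Gamma N\ell M^2)$.

On $\mathcal G$ we have $\zeta_t(x_i)\le a^2\log^{3/2}N<c\ell^2$. By (C), only the particles in $\Lambda$ contribute to the second term, and each contributes $O(\Gamma M)$. The third term is $O(MN\ell)$. This proves the bound on $\mathcal G$.

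The crude bound follows from $|K|\le Cr^{2-d}$, parts 1 and 2 of Lemma 2, and $\Gamma\le N$. It shows that the complement of $\mathcal G$ contributes negligibly to every moment. ∎

The variable $M$ has exponential tails. By the crude bound we may therefore differentiate (12) under the average at $\tau=0$, for fixed $N$. The result is
$$\mathcal R^{(q)}(t)=\sum_\pi\big\langle G_{|b_1|}\cdots G_{|b_m|}\big\rangle_c ,\tag{15}$$
a sum of joint cumulants over the partitions $\pi=\{b_1,\dots,b_m\}$ of $\{1,\dots,q\}$.

## 4. The cumulants at large $N$

### 4.1 Smooth linear statistics

Lemma 3 alone gives $\mathcal R^{(q)}=O(B^q)$, which is too weak even for the variance. For most $t$ the exponent can be halved.

**Proposition.** *Assume (A)–(C). Then $|\mathcal R'(t)|\le CB$ for all $t$. For every $\lambda\ge1$ there is a set of measure at most $1/\lambda$ outside which, for $|t|\le t_0$, all $p<\infty$ and all $q\ge2$,*
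$$\|G_1-\langle G_1\rangle\|_{L^p}\le C_p(\lambda B)^{1/2},\qquad|\mathcal R^{(q)}(t)|\le C_q(\lambda B)^{q/2}.\tag{16}$$

*Proof.* By (15), $\mathcal R'=\langle G_1\rangle$ and $\mathcal R''=\mathrm{Var}\,G_1+\langle G_2\rangle$. Lemma 3 gives
$$|\mathcal R'|\le CB,\qquad\mathcal R''\ge-C_0B .$$
Thus $\mathcal R''+C_0B$ is nonnegative, and its integral over $[-2t_0,2t_0]$ is at most $C_1B$.

Put $\tau=(\lambda B)^{-1/2}$, which tends to zero. By Fubini's theorem and Markov's inequality, for $|t|\le t_0$ outside a set of measure at most $1/\lambda$,
$$\int_{t-\tau}^{t+\tau}(\mathcal R''+C_0B)\le2C_1\lambda B\tau .$$
For such $t$, Taylor's formula gives
$$\mathcal R(t\pm\tau)-\mathcal R(t)\mp\tau\mathcal R'(t)\le2C_1\lambda B\tau^2=2C_1 .$$

On $\mathcal G$, Lemma 3 gives $\pm\tau G_1\le G(\pm\tau)+CB\tau^2\le G(\pm\tau)+C$. Hence, by (12),
$$\big\langle\mathbb 1_{\mathcal G}\,e^{\pm\tau(G_1-\langle G_1\rangle)}\big\rangle\le C\,e^{\mathcal R(t\pm\tau)-\mathcal R(t)\mp\tau\mathcal R'(t)}\le C'.$$
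This bounds all moments of $\tau(G_1-\langle G_1\rangle)$ on $\mathcal G$. The complement of $\mathcal G$ is negligible, so the first estimate in (16) follows.

Now let $q\ge2$ in (15). A block of size one occurs only in cumulants with at least two entries, so $G_1$ may be centered. For $k\ge2$ we have $\|G_k\|_{L^p}\le CB\le C(\lambda B)^{k/2}$. By Hölder's inequality, each term of (15) is at most $C\prod_i(\lambda B)^{|b_i|/2}=C(\lambda B)^{q/2}$. ∎

*Proof of Theorem 1.* Take $\ell=1$ and insert (16) into (11). Since $B/(\beta N)^2=\log^3N/(\beta N^{2/d})$, we obtain (3). Together with (2), this gives (4).

For the last assertion, let $F_k(s)$ be the fraction of $N\in[2^k,2^{k+1})$ such that $s\in\mathcal X_N$. Then $\int F_k\,ds=O(k^{-3})$, which is summable. Hence $F_k(s)\to0$ for almost every $s$. ∎

### 4.2 Matching between macroscopic statistics and thin layers

*Proof of Theorem 2.* We check (A)–(C) for the family (5). After subtracting a constant from $\phi$, we may assume that $f$ has compact support. Suppose that $\phi'$ vanishes outside $[-b,b]$, and let
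$$\Lambda=\big\{x:\ \big||x|-\hat r\big|\le(b+1)\ell\big\}.$$
Define
$$m_t(r)=r^{d-1}U_t'(r)=m_0(r)+t\ell\,r^{d-1}\phi'\big((r-\hat r)/\ell\big).$$
For small $t$ we have $m_t'=r^{d-1}\Delta U_t\ge c$ on a fixed interval $I$ that contains $[\hat r,R]$ in its interior. Let $R_t\in I$ solve $m_t(R_t)=1$. Then $R_t=R$ if $\hat r<R$ and $\ell_0$ is small, while $|R_t-R|\le b\ell$ if $\hat r=R$.

Consider the probability measure with density $\Delta U_t/\Omega_d$ on the ball of radius $R_t$. Its function $\zeta_t$ vanishes on the ball, and
$$\zeta_t(r)=\int_{R_t}^r\big(m_t(u)-1\big)u^{1-d}\,du\qquad(r\ge R_t).$$
This is at least $c(r-R_t)^2$ for $r\in I$. It is positive beyond $I$, because it differs from $\zeta_0$ by $O(\ell^2)$. So this measure is $\mu_t$, the potential $U_t$ is regular, and (A) holds.

Define the radial map $T_\tau$ by $m_{t+\tau}(T_\tau r)=m_t(r)$ on $I$, and as the identity elsewhere. It pushes $\mu_t$ to $\mu_{t+\tau}$, and it is the identity outside $\Lambda$. In the variable $y=(r-\hat r)/\ell$, the function $(m_t-m_0(\hat r))/\ell$ has bounded derivatives of all orders in $(t,y)$, and its $y$-derivative is at least $c$. The implicit function theorem gives (B).

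For $r\ge R_t$, a change of variable gives
$$\zeta_{t+\tau}(T_\tau r)=\int_{R_t}^r\big(m_t(u)-1\big)(T_\tau u)^{1-d}\,T_\tau'(u)\,du .$$
Only the part of the integral in $\Lambda$ depends on $\tau$. The $\tau$-derivatives therefore vanish if $\hat r<R$. If $\hat r=R$, they are bounded by $C\min(r-R_t,\ell)^2\le C\zeta_t(r)$. In that case we also have $\zeta_t\ge c\ell^2$ outside $\Lambda\cup\Sigma_t$. This proves (C).

Equation (6) now follows from $|\mathcal R'|\le CB$ and $B=\beta N^2\ell^3\xi^{-2}\log^3N$. For radial $f$, the extension $f^\Sigma$ is constant outside the ball, so $J_f=\phi'(y_t)/\ell$. Equations (2), (11) and (16) then give (7) and (8). ∎

### 4.3 Conformal statistics in an arbitrary regular potential

*Proof of Theorem 3.* Let $\kappa(f_1,\dots,f_q)$ be the joint cumulant of $\nu(f_1),\dots,\nu(f_q)$. For $q\ge2$, let $\kappa^0=\beta^{1-q}N^{2-q}\mathcal C_q$.

We use the following result of Leblé and Serfaty [7, Theorem 1 and Eq. (1.25)]. For $d=2$, fixed $\beta$, regular $U$ and $f\in C_c^\infty$, the Laplace transform of $\nu(f)$ converges to that of a Gaussian variable with finite mean and variance $\beta^{-1}\mathcal C_2(U;f)$. By polarization, $\kappa(f)=O(1)$, and $\kappa-\kappa^0=o(1)$ for all $q\ge2$.

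We prove the following claim by induction on $m$. *If $m$ of the $q\ge2$ entries are conformal, then*
$$\kappa-\kappa^0=o\big(N^{-j(m,q)}\big),\qquad j(m,q)=\min\big(\lceil m/2\rceil,\,q-2\big).\tag{17}$$
The theorem is the case $m=2q-5$. The cases $m=0$ and $q=2$ have just been established.

**Uniformity.** Fix the $m$ conformal entries, and let the others range over the Fréchet space of smooth functions supported in a given ball. The form $\mathcal C_q$ is a pointwise limit of finite differences of $E$, which are continuous in the test functions. Being multilinear, it is continuous by Baire's theorem. By the Banach–Steinhaus theorem, (17) then implies that $N^{j}|\kappa-\kappa^0|$ is bounded, uniformly in $N$, by a constant times a product of $C^k$ norms of these entries, for some $k$. The same holds for $\kappa(f)$. We may therefore sum our estimates over rapidly convergent Fourier series.

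**Ward identity.** Let $q\ge3$ and $m\ge1$. Write the entries as $(f,\mathbf f)$, where $f$ satisfies (9) and $\mathbf f=(f_1,\dots,f_{q-1})$. Cut off $v$ away from $\Sigma$, and put
$$\mathcal D=\sum_iv(x_i)\cdot\nabla_i,\qquad K(x,y)=(v(x)-v(y))\cdot\nabla g(x-y)=-\mathrm{Re}\,\frac{v(x)-v(y)}{x-y}.$$
Because $v$ is holomorphic, $K$ is smooth near $\Sigma\times\Sigma$. There it has a Fourier expansion $K=\sum_nc_ne_n(x)e_n'(y)$. The coefficients $c_n$ decrease rapidly, and $e_n,e_n'$ are cut-off trigonometric functions.

By Lemma 2, all particles are near $\Sigma$ except with exponentially small probability. On that event, (9) gives
$$\beta\mathcal DH-\mathcal L_N[\mathrm{div}\,v]=\mathrm{const}+\beta N\nu(f)+\frac\beta2\sum_nc_n\,\nu(e_n)\nu(e_n')-\nu(f_*),$$
where $f_*=\mathrm{div}\,v+\frac\beta2K(x,x)$ near $\Sigma$.

Tilt the Gibbs measure by $\exp\sum_ku_k\mathcal L_N[f_k]$. By integration by parts, the tilted mean of the left side equals that of $\sum_ku_k\mathcal L_N[v\cdot\nabla f_k]$. Differentiate once in each $u_k$, at $u=0$. This gives
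$$\beta N\kappa(f,\mathbf f)=\sum_k\kappa(v\cdot\nabla f_k,\mathbf f\setminus f_k)-\frac\beta2\sum_nc_n\sum_{\emptyset\ne I\subsetneq\mathbf f}\kappa(e_n,I)\,\kappa(e_n',\mathbf f\setminus I)+\mathrm{Err},\tag{18}$$
where, up to an exponentially small term,
$$\mathrm{Err}=\kappa(f_*,\mathbf f)-\frac\beta2\sum_nc_n\big[\kappa(e_n,e_n',\mathbf f)+\kappa(e_n)\kappa(e_n',\mathbf f)+\kappa(e_n')\kappa(e_n,\mathbf f)\big].$$

On the other hand, the equilibrium measure of $U_s=U+\sum_ks_kf_k$ minimizes the energy. Its first variation along $v$ therefore vanishes:
$$\frac12\iint K\,d\mu_s\,d\mu_s+\int v\cdot\nabla U_s\,d\mu_s=0 .$$
Differentiate once in each $s_k$, using $\partial_I\int e\,d\mu_s=(-1)^{|I|}\mathcal C_{|I|+1}(e,I)$. The result says that $\kappa^0$ satisfies (18) exactly, with $\mathrm{Err}=0$.

**Induction step.** Put $j=j(m,q)\ge1$. It suffices to show that the right sides of the two identities differ by $o(N^{1-j})$.

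- The cumulants in the first sum have $q-1$ entries, of which at least $m'=\max(m-2,0)$ are conformal. We have $j(m',q-1)=j-1$, as required.
- The cumulants in Err that contain $\mathbf f$ have at least $q$ entries, of which $m-1$ are conformal. They are $O(N^{2-q})+o(N^{-j(m-1,q)})=o(N^{1-j})$.
- Consider a product in the double sum. Let $I$ contain $m_I$ of the $m-1$ conformal entries, and put $j_I=j(m_I,|I|+1)$. The corresponding factor is $O(N^{-j_I})$, and it differs from $\kappa^0$ by $o(N^{-j_I})$. So we need $j_I+j_{\mathbf f\setminus I}\ge j-1$. This is trivial for $q=3$. For $q\ge4$, at most one of the two subfamilies is a singleton, and $j_I=\lceil m_I/2\rceil$ whenever $|I|\ge2$. The sum is therefore at least $\lceil(m-2)/2\rceil\ge j-1$.

This proves (17). ∎

**Remark 2.** Conformal functions realize all analytic boundary data. Equation (9) can be written as $f=v\cdot\nabla\zeta-g*\mathrm{div}(v\mu)$, and the second term is $f^\Sigma$. Hence $J_f=(v\cdot n)\Delta U$.

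Suppose that $\Sigma$ is simply connected with analytic boundary, and let $\varphi$ map the unit disk conformally onto it. The field defined by $v(\varphi(z))=z\varphi'(z)p(z)$ has $v\cdot n=|\varphi'|\,\mathrm{Re}\,p$. With $p$ holomorphic near the closed disk, this can be any analytic function.

If $U$ and $f$ are analytic near $\partial\Sigma$, then $f$ is therefore the sum of a conformal function and a function $f_0$ with $J_{f_0}=0$. By trilinearity, Theorem 3 gives, with no exceptional set,
$$\langle\mathcal L_N[f]^3\rangle_c-\langle\mathcal L_N[f_0]^3\rangle_c=\frac{\mathcal C_3(U;f)+o(1)}{\beta^2N}.$$

## 5. Full probability distribution of the linear statistics

We now prove Theorem 4. We work in the potential $U_s$, where $s\notin\mathcal X_N$ is small enough that $\mathcal C_2\ge c$. Put
$$A=\beta N^2\mathcal C_2\asymp N^{1+2/d},\qquad\varepsilon=a\log^3N,\qquad X=\frac{\beta N(\mathcal L_N-\langle\mathcal L_N\rangle)}{\sqrt A}.$$
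Since $A^{-1/2}=O(\varepsilon^2)$, we have $\varsigma_N=O(\varepsilon^2)$, and Theorem 1 gives
$$\langle X^2\rangle_c=1+O(\varepsilon^2),\qquad\langle X^3\rangle_c=\varsigma_N+O(\varepsilon^3),\qquad\langle X^q\rangle_c=O(\varepsilon^4)\quad(q\ge4).\tag{19}$$
In particular all moments of $X$ are bounded. It remains to pass from cumulants to total variation.

### 5.1 An integration by parts formula

Let $v=\partial_\tau T_\tau|_{\tau=0}$, let $\mathcal D=\sum_iv(x_i)\cdot\nabla_i$, and let $W=-\beta\mathcal DH+\mathcal L_N[\mathrm{div}\,v]$. Changing variables along the flow of $v$ gives $\langle\mathcal DY\rangle=-\langle WY\rangle$. For the variables $Y$ used below, the differentiation is justified as in (15).

The definition of $G$ gives $G_1=W-\beta N\nu(f)$. Put
$$D=-\frac{\mathcal D}{\sqrt A},\qquad\sigma=\frac{G_1-\langle G_1\rangle}{\sqrt A},\qquad\theta=1-DX .$$
Since $\langle W\rangle=0$, we have $W/\sqrt A=X+\sigma$. Therefore
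$$\langle DY\rangle=\langle(X+\sigma)Y\rangle .\tag{20}$$
We claim that for all $k\ge0$ and $p<\infty$,
$$\|D^k\sigma\|_{L^p}+\|D^k\theta\|_{L^p}\le C_{k,p}\,N^{-(k+1)/10}.\tag{21}$$

We start with $\theta$. We have $\int v\cdot\nabla f\,d\mu_s=\partial_s\int f\,d\mu_s=-\mathcal C_2$. Hence $\theta=\nu(v\cdot\nabla f)/(N\mathcal C_2)$, which is $O(Ma^2)$ by (14). For $k\ge1$, $D^k\theta=O(A^{-k/2})$ deterministically.

Next, (16) gives $\|\sigma\|_{L^p}=O(\varepsilon)$. Part 2 of Lemma 2 gives
$$|\mathcal D^{k+1}H|\le CN^2+C\sum_{i\ne j}|x_i-x_j|^{2-d}\le CMN^2 .$$
Hence $D^k\sigma=O(MA^{(1-k)/2})$ for $k\ge2$.

It remains to bound
$$D\sigma=\frac{\beta\mathcal D^2H+O(N)}{A}-1+\theta .$$
Let $K$ be the second derivative of $g(x-y)$ along the flow of $v$. Then
$$\mathcal D^2H=\mathrm{const}+N\nu(\psi)+\frac12\iint_{x\ne y}K\,d\nu\,d\nu,\qquad\psi=(v\cdot\nabla)^2U_s+\int K(\cdot,y)\,d\mu_s(y).$$
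The function $\psi$ is locally Lipschitz, since $\nabla_xK=O(|x-y|^{1-d})$ on bounded sets. On $\mathcal G$ the particles lie in a fixed ball. Cutting off $\psi$, mollifying it at scale $a$ and using (14), we obtain $\nu(\psi)=O(MNa)$ there.

The double integral obeys (13), whose proof uses only the support and the bounds in (B). Thus $D\sigma$ equals a constant up to $O(\varepsilon)$ in every $L^p$. By (20), its mean is $\langle(X+\sigma)\sigma\rangle=O(\varepsilon)$, so $\|D\sigma\|_{L^p}=O(\varepsilon)$.

Since $\varepsilon\le N^{-1/5}$ and $A\ge cN^{5/3}$, these bounds imply (21).

### 5.2 The Edgeworth expansion

For a bounded continuous function $F$, let $u=\mathcal SF$ be the bounded solution of Stein's equation $u'-xu=F-\gamma(F)$. It satisfies the classical bound $\|u\|_\infty+\|u'\|_\infty\le C\|F\|_\infty$. Applying (20) to $u(X)Y$ gives
$$\langle F(X)Y\rangle=\gamma(F)\langle Y\rangle+\langle u'(X)\,\theta Y\rangle+\langle u(X)(\sigma Y-DY)\rangle .\tag{22}$$

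Start from $Y=1$, and apply (22) repeatedly to its last two terms. Give weight $k+1$ to $D^k\sigma$ and to $D^k\theta$. Each step raises the total weight of $Y$ by one. After 40 steps, (21) bounds the remaining terms by $CN^{-4}\|F\|_\infty$.

The other terms are bounded multiples of $\gamma(\tilde F)$, where $\tilde F$ is obtained from $F$ by fewer than 40 applications of $\mathcal S$ or $\partial_x\mathcal S$. For the Hermite polynomials $\mathrm{He}_k$, Gaussian integration by parts gives
$$\gamma(\mathrm{He}_k\,\mathcal SF)=-\frac{\gamma(\mathrm{He}_{k+1}F)}{k+1},\qquad\gamma(\mathrm{He}_k\,u')=\gamma(\mathrm{He}_{k+1}u).$$
So each $\gamma(\tilde F)$ is the Gaussian integral of $F$ times a fixed polynomial. It follows that the law of $X$ is $Q_N\gamma+O(N^{-4})$ in total variation, where $Q_N$ is a polynomial of degree at most 80 with bounded coefficients.

Both measures have bounded moments. The Cauchy–Schwarz inequality then gives, for $k\le80$,
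$$\gamma(\mathrm{He}_kQ_N)=\langle\mathrm{He}_k(X)\rangle+O(N^{-2}).$$
The generating function of $\langle\mathrm{He}_k(X)\rangle/k!$ is $e^{-z^2/2}\langle e^{zX}\rangle$. By (19), coefficient by coefficient,
$$Q_N=1+\tfrac12\big(\langle X^2\rangle-1\big)\mathrm{He}_2+\tfrac16\varsigma_N\,\mathrm{He}_3+O(\varepsilon^3).$$
Dividing $X$ by its standard deviation removes the $\mathrm{He}_2$ term, up to an error $O(\varepsilon^4)$. This proves (10). The last assertion of Theorem 4 follows from $\gamma(|\mathrm{He}_3|)=2(1+4e^{-3/2})/\sqrt{2\pi}$. ∎

## 6. Conclusion

In two and three dimensions, at every fixed coupling and for generic regular potentials, the first non-Gaussian correction to a smooth linear statistic is given by the boundary integral (2). The argument uses no information on the phase of the gas. It extends to thin radial layers, in the ranges of Theorem 2. For conformal statistics in the plane, no genericity is needed and the law holds up to order five.

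The remaining cases of (1) are equivalent, by (11), to the estimate $\mathcal R^{(q)}=o(\beta N^2)$. By (15), this is a statement about cumulants of the stress. At fixed coupling, convexity supplies it for most tilts when $q<2+4/d$. We do not know whether it holds for larger $q$ at low temperature.

## Appendix A. Motion of the droplet: proof of Lemma 1

The stability of regular free boundaries goes back to [16, 17]. We give a direct proof of the version that we need.

**Construction.** Fix $k\ge2$ and $0<\alpha<1$. For small $\eta\in C^{k,\alpha}(\partial\Sigma)$, let $\Psi_\eta=\mathrm{id}+\eta\,n$. Here $\eta$ and $n$ are extended constantly along normals, and $n$ is cut off within a collar of $\partial\Sigma$. Put
$$\Sigma^\eta=\Psi_\eta(\Sigma),\qquad\rho_s=\Delta U_s/\Omega_d,\qquad V_{\eta,s}=U_s+g*(\rho_s\mathbb 1_{\Sigma^\eta}).$$
The function $V_{\eta,s}$ is harmonic inside $\Sigma^\eta$. We look for $\eta$ that makes it constant there.

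Let $p$ be a component of $\nabla g*(\rho_s\mathbb 1_{\Sigma^\eta})$, composed with $\Psi_\eta$. It decays at infinity and solves an equation
$$-\mathrm{div}(\mathsf A_\eta\nabla p)=\mathrm{div}(\mathsf b_{\eta,s}\mathbb 1_\Sigma).$$
The coefficients $\mathsf A_\eta,\mathsf b_{\eta,s}\in C^{k-1,\alpha}$ depend smoothly on $(\eta,s)$. The matrix $\mathsf A_\eta-I$ is small and compactly supported. Equivalently,
$$p=\Omega_d^{-1}\,\mathrm{div}\;g*\big(\mathsf b_{\eta,s}\mathbb 1_\Sigma+(\mathsf A_\eta-I)\nabla p\big).$$

We use the classical Schauder estimates for volume and single-layer potentials. They say that $\mathrm{div}\,g*$ maps compactly supported fields that are $C^{k-1,\alpha}$ on each side of $\partial\Sigma$ boundedly to functions that are locally $C^{k,\alpha}$ on each side. A Neumann series therefore solves the equation in this class. Its sum is $p$, by uniqueness among decaying solutions with gradient in $L^2$. Hence $(\nabla V_{\eta,s})\circ\Psi_\eta$ depends smoothly on $(\eta,s)$, in $C^{k,\alpha}$ on each side.

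Consider the smooth map
$$\Phi(\eta,c,s)=\Big(n\cdot(\nabla V_{\eta,s})\circ\Psi_\eta-c,\ \int_{\Sigma^\eta}\rho_s-1\Big)\in C^{k,\alpha}(\partial\Sigma)\times\mathbb R .$$
It vanishes at the origin. Since $V_{0,0}$ is constant in $\Sigma$, its derivative there in $(\eta,c)$ is
$$(\eta,c)\mapsto\Big(\partial_n^{\rm int}(g*\omega)-c,\ \int d\omega\Big),\qquad\omega=\rho\,\eta\,dS .$$
By the jump relation, $\partial_n^{\rm int}(g*\omega)$ is $\frac12\Omega_d\rho\eta$ plus a compact operator applied to $\eta$. The derivative is thus Fredholm of index zero.

On its kernel, the divergence theorem gives $c=0$. Then $g*\omega$ is constant on the connected set $\Sigma$. So $\omega$ has zero mass and zero energy, and hence vanishes. The implicit function theorem now yields a smooth solution $(\eta_s,c_s)$ of $\Phi=0$.

On the boundary of $\Sigma_s=\Sigma^{\eta_s}$, the function $V_{\eta_s,s}$ has constant derivative $c_s$ along an outward transversal field. If it were not constant on $\Sigma_s$, Hopf's lemma at its maximum and at its minimum would give $c_s>0$ and $c_s<0$. Subtract this constant value to define $\zeta_s$.

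The function $\zeta_s$ and its gradient vanish on $\partial\Sigma_s$. Its exterior Hessian there is therefore $(\Delta U_s)\,n_s\otimes n_s$, where $n_s$ is the normal. Hence $\zeta_s\asymp\mathrm{dist}(\cdot,\Sigma_s)^2$ in a collar of fixed width. Beyond this collar $\zeta_s\ge c>0$ for small $s$, because $\zeta_s\to\zeta$ uniformly. Thus $\rho_s\mathbb 1_{\Sigma_s}$ is the equilibrium measure.

By Kinderlehrer and Nirenberg [18], a $C^1$ free boundary is smooth if $\zeta_s$ is $C^2$ up to it and $\Delta U_s$ is smooth and positive. So $U_s$ is regular. Repeat the construction around each small $s$, with arbitrary $k$. By uniqueness of the equilibrium measure, $\partial\Sigma_s$ depends smoothly on $s$, and so does $\zeta_s$ on the closed exterior. Since $\partial_{s_k}E(U_s)=\int f_k\,d\mu_s$, the energy is smooth as well.

**The formulas (2).** For $U_s=U+sf$, let $u=\partial_s\zeta_s$. It is continuous and vanishes on $\Sigma_s$. Up to a constant, $f-u=-\partial_s(g*\mu_s)$. Hence $f-u=f^\Sigma$ and $\partial_s\mu_s=\Delta f^\Sigma/\Omega_d$. Since $\int\nabla u\cdot\nabla f^\Sigma=0$,
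$$\Omega_d\,\mathcal C_2=\int\nabla f\cdot\nabla f^\Sigma=\int|\nabla f^\Sigma|^2=\int|\nabla f|^2-\int_{\Sigma_s^c}|\nabla u|^2 .$$

Differentiating $\nabla\zeta_s=0$ along the moving boundary shows that its normal velocity is $v_n=-J_f/\Delta U_s$. The function $\partial_su$ is harmonic outside $\Sigma_s$, with gradient $O(|x|^{-d})$. Since $u$ is bounded and vanishes on the boundary, $\int_{\Sigma_s^c}\nabla u\cdot\nabla\partial_su=0$. Only the motion of the boundary contributes to $\partial_s\mathcal C_2$, and
$$\Omega_d\,\mathcal C_3=\partial_s\int_{\Sigma_s^c}|\nabla u|^2=-\int_{\partial\Sigma_s}J_f^2\,v_n\,dS=\int_{\partial\Sigma_s}\frac{J_f^3}{\Delta U_s}\,dS .$$

**Properties (A)–(C).** Property (A) is clear. Solve $\Delta\psi_s=-\partial_s\rho_s$ in $\Sigma_s$, with $\partial_n\psi_s=\rho_sv_n$. This is possible because the mass is conserved and $\Sigma_s$ is connected. Extend $\nabla\psi_s/\rho_s$ to a field that is smooth in $(s,x)$ and supported in a large ball $\Lambda$. By the continuity equation, its flow from $s$ to $s+\tau$ satisfies (B).

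The function $\zeta_{s+\tau}(T_\tau x)$ vanishes on $\Sigma_s$. On the closed exterior it is smooth in $(\tau,x)$, and it vanishes to second order on $\partial\Sigma_s$ for every $\tau$. Its $\tau$-derivatives are thus $O(\mathrm{dist}(x,\Sigma_s)^2)$ near the droplet. They are bounded elsewhere, because $f$ is bounded and $\mu_s$ has constant mass. This gives (C). ∎

## Appendix B. The potential up to the edge: proof of Lemma 2

The argument conditions on all particles but one and uses the maximum principle. It is close in spirit to [19, 20]. The sharp size of the maximum of the potential in the two-dimensional bulk is studied in [21]. We omit the index $t$.

Let $\chi$ be a smooth radial probability density, positive in the open unit ball and zero outside. Let $\chi_a$ be its rescaling to radius $a$, and put $g_a=g*\chi_a$. The function $k=g-g_a$ is nonnegative and supported in $|x|\le a$. It satisfies $\int k=Ca^2$, and $k(x)\ge c|x|^{2-d}$ for $|x|\le a/2$.

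**Parts 1 and 2.** Define
$$w_i=\sum_{j\ne i}g_a(\cdot-x_j)-Ng*\mu .$$
This function is superharmonic outside $\Sigma$, and it is equivalent to $-g$ at infinity. It therefore attains its minimum $m_i$ at some point $z_i\in\Sigma$. Given the other particles, $x_i$ has density proportional to $e^{-\beta u_i}$, where
$$u_i=(w_i-m_i)+\sum_{j\ne i}k(\cdot-x_j)+N\zeta .\tag{23}$$
All three terms are nonnegative.

Since $w_i(z_i)=m_i$ and $\zeta(z_i)=0$,
$$(u_i*\chi_a)(z_i)=N(U*\chi_a-U)(z_i)\le CNa^2 .$$
Jensen's inequality gives $\int e^{-\beta u_i}\ge cN^{-1}e^{-C\Gamma}$. Since $u_i\ge N\zeta$ and $\beta N\to\infty$, property (A) yields
$$\big\langle e^{\beta u_i(x_i)/2}\big\rangle\le CNe^{C\Gamma}\int e^{-\beta N\zeta/2}\le CNe^{C\Gamma}.$$

Set $M=\log N+a^{d-2}\max_iu_i(x_i)$. A union bound gives
$$\mathrm{Prob}(M>\log N+y)\le CN^2e^{\Gamma(C-y/2)},$$
which implies the stated tail because $\Gamma\ge\Gamma_0$.

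The third term of (23) gives part 1. The second term bounds $\sum_j|x_j-x_i|^{2-d}$, over the other particles within distance $a/2$ of $x_i$, by $CMa^{2-d}$. In particular, each ball of radius $a/4$ contains at most $CM$ particles. Part 2 follows by covering.

**Part 3.** Let $w=\sum_jg_a(\cdot-x_j)-Ng*\mu$. It tends to zero at infinity and has mean zero on large spheres. Its extrema are therefore attained, and $\min w\le0\le\max w$.

The function $w$ is superharmonic outside $\Sigma$, and subharmonic outside the balls $B(x_j,a)$. So the minimum is attained at some $z\in\Sigma$, and the maximum in some closed ball $B(x_i,a)$. Using $w_i(x_i)\le m_i+u_i(x_i)$ and $m_i\le w_i(z)$, we find
$$w(x_i)-w(z)\le u_i(x_i)+g_a(0)-g_a(z-x_i)\le CMa^{2-d}.$$
For $d\ge3$, the last step uses $0\le g_a\le Ca^{2-d}$. For $d=2$, it uses $g_a(0)=O(\log N)$ and $\log(1+|x_i|)\le C+\zeta(x_i)$.

By part 2, $|\Delta w|\le CMa^{-d}$. Apply Harnack's inequality with a source term to the nonnegative function $w-\min w$ on $B(x_i,2a)$. It gives
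$$\|w\|_\infty\le\max w-\min w\le C\big(w(x_i)-w(z)+a^2\|\Delta w\|_\infty\big)\le CMa^{2-d}.$$
Finally, $h=w+\sum_jk(\cdot-x_j)$. By part 2, the integral of the sum over a ball of radius $a$ is at most $CMa^2$. This proves part 3. ∎
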